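# Unsatisfiable Almost Disjoint CSPs over Large Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a $(k,d)$-CSP, variables take $d$ values and each constraint forbids one assignment to $k$ variables. Let $m_\ell(k,d)$ be the largest $m$ such that every $(k,d)$-CSP with at most $m$ constraints, no two sharing $\ell$ variables, is satisfiable. Fix $2\le\ell\le k$ and let $d$ grow. Scheder proved $m_\ell(k,d)=O\big((d^k\ln d)^{\ell/(\ell-1)}\big)$, together with a lower bound that is smaller by a factor of more than $d^\ell$.

We show that his upper bound is tight, logarithm included, if $2\ell\le k+1$. It is tight up to a power of $\log^* d$ if $\ell\le k-2$, and also if $\ell=k-1$ and $k$ is odd. In the remaining cases we prove $m_\ell(k,d)=\Omega(d^{k\ell/(\ell-1)})$. All our lower bounds still hold if $\ell$ variables may be shared by a constant number of constraints. When this constant is large enough, an explicit construction shows that in exactly those remaining cases the logarithm disappears.

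## 1 Introduction

Suppose you need a small unsatisfiable constraint satisfaction problem whose constraints hardly overlap. Should you think, or should you toss coins? Sometimes thinking pays. Take a prime $Q$ with $d<Q\le 2d$, and let every point of the plane $\mathbb F_Q^2$ choose a line through itself with slope in $\{0,\dots,d-1\}$. Forbid any two points to choose the same line. There are only $dQ<Q^2$ lines, so this is unsatisfiable. Each pair of variables carries at most one constraint, and there are $O(d^4)$ constraints. (Affine planes are used similarly in [11].) Random constraints and the first moment method give only $O(d^4\ln^2d)$.

Is such a saving the rule? Scheder [15] considered constraints on $k$ variables, no two of which share $\ell$ variables. For fixed $k$ and $\ell$, his bounds on the number $m_\ell(k,d)$ of constraints that can always be satisfied are
$$\Omega\big(d^{\frac{k\ell}{\ell-1}-\ell}\big)\le m_\ell(k,d)\le O\big((d^k\ln d)^{\frac{\ell}{\ell-1}}\big).\tag{1}$$
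The upper bound comes from a random construction. He asked whether the power of $d$ lost in the lower bound can be recovered. For fixed $k$ it can, and for most $\ell$ so can all or nearly all of the logarithm.

The follow-up papers [4, 16] treat $d=2$. For $k=2$ the problem is known as single-conflict coloring. Dvořák, Esperet, Kang and Ozeki [7] proved a bound equivalent to $m_2(2,d)=\Omega(d^4/\ln^4d)$; see also [2]. Casselgren and Eriksson [3] study larger $k$, in terms of degrees and for random constraints. We know of no earlier improvement of the dependence on $d$ in (1) for $k\ge3$.

The corresponding question about hypergraph coloring was answered by Kostochka, Mubayi, Rödl and Tetali [10]. For fixed $2\le\ell<k$, the smallest non-$d$-colorable $k$-uniform hypergraph in which no two edges share $\ell$ vertices has $\Theta((d^{k-1}\ln d)^{\ell/(\ell-1)})$ edges. Two things make CSPs harder.

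- In coloring, vertices of large and small degree can be given disjoint palettes, which settles all edges between them. A CSP allows nothing of this kind.
- If $2\ell>k+1$, two literals may occur together in very many constraints. Results that gain a logarithm for independent sets typically assume that there are no triangles [1], or that pair degrees are small [6, 12]. We have neither.

### 1.1 Notation and Terminology

A *point* of a variable $X$ is a pair $x=(X,b)$ with $b\in\{0,\dots,d-1\}$. We identify a constraint with the set of $k$ points, on $k$ distinct variables, that it forbids. An assignment picks one point of every variable. It satisfies a CSP $F$ if no constraint of $F$ is contained in the set of picked points.

We write $\deg(X)$ for the number of constraints involving $X$, and we ignore variables of degree zero. For a set $H$ of variables, $F[H]$ consists of the constraints with all their variables in $H$.

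A *path* is a sequence of constraints in which consecutive ones share a point. It *joins* the points of its first constraint to those of its last. A family of constraints is *connected* if any two members are linked by a path within the family.

Call $F$ *$(\ell,M)$-disjoint* if any $\ell$ variables occur together in at most $M$ constraints. Let $m_{\ell,M}(k,d)$ be the largest $m$ such that all $(\ell,M)$-disjoint $(k,d)$-CSPs with at most $m$ constraints are satisfiable. Then $m_{\ell,M}\le m_{\ell,1}=m_\ell$, so the upper bound in (1) holds for every $M$.

Throughout, $2\le\ell\le k$ and $M$ are fixed and $d$ is large. Implied constants may depend on $k,\ell,M$. We put $L=\lceil\ln^2d\rceil$. Finally, $c_0=1$ and $c_{i+1}=e^{c_i}$, and $\log^*d$ is the least $i$ with $c_i\ge d$.

### 1.2 Results

Call the pair $(k,\ell)$ *exceptional* if $\ell=k$, or if $\ell=k-1$ and $k$ is even.

**Theorem 1.1.** *Fix $2\le\ell\le k$ and $M\ge1$, and let $d\to\infty$.*

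*(a) If $2\ell\le k+1$, then*
$$m_{\ell,M}(k,d)=\Theta\big((d^k\ln d)^{\frac{\ell}{\ell-1}}\big).$$

*(b) If $(k,\ell)$ is not exceptional, then*
$$m_{\ell,M}(k,d)=\Omega\left(\left(\frac{d^k\ln d}{(\log^*d)^k}\right)^{\frac{\ell}{\ell-1}}\right).$$

*(c) In all cases, $m_{\ell,M}(k,d)=\Omega\big(d^{k\ell/(\ell-1)}\big)$.*

For example, linear CSPs have $m_2(k,d)=\Theta(d^{2k}\ln^2d)$ for every fixed $k\ge3$. In contrast, part (c) and our opening example give $m_2(2,d)=\Theta(d^4)$.

The condition in (b) cannot be relaxed, not even its parity clause.

**Theorem 1.2.** *If $(k,\ell)$ is exceptional and $M$ is a sufficiently large constant depending on $k$, then*
$$m_{\ell,M}(k,d)=\Theta\big(d^{\frac{k\ell}{\ell-1}}\big).$$

## 2 A First Lower Bound

In [15], literals of frequent variables are deleted, and each deletion costs a factor $d$. We instead assign such variables at random, one at a time, and let the outcomes decide which variable is frequent next. When none is left, we use the following standard form of the Local Lemma (see [14]).

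**Lemma 2.1 (Lovász Local Lemma).** *Consider finitely many events, each determined by a nonempty subset of a family of independent random variables. Suppose that for each event, the probabilities of the events sharing a variable with it, itself included, sum to at most $1/4$. Then with positive probability none of them occurs.*

A *$(T,p)$-exposure* is a random process of at most $T$ steps that builds a set $I$ of points. Each step selects, depending on the past, a variable not yet exposed, and adds some of its points to $I$. Any $j$ given points of this variable are all added with conditional probability at most $p^j$. It follows that $\Pr[R\subseteq I]\le p^{|R|}$ for every set $R$ of points.

Let $\mathrm{blk}(X)$ be the number of constraints involving $X$ whose other $k-1$ points all end up in $I$.

**Lemma 2.2.** *Let $F$ be $(\ell,M)$-disjoint with $|F|\le d^{3k}$, and let $p\le 1$ and $pT\ge L$. In any $(T,p)$-exposure, with probability $1-o(1)$ every variable $X$ satisfies*
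$$\mathrm{blk}(X)\le3^kM\,(T^{\ell-1}p^{k-1}+L^k),\tag{2}$$
$$\mathrm{blk}(X)\le3\deg(X)p^{k-1}+kL\,3^kM\,(T^{\ell-2}p^{k-2}+L^k).\tag{3}$$

*Proof.* Let $S$ be a set of $s$ variables, where $1\le s\le\ell$, and let $\ell-s\le j\le k-s$. Let $A(S,j)$ count the constraints $f$ involving all of $S$ such that at least $j$ variables of $f$ outside $S$ get exposed, and the points of $f$ on the first $j$ of them enter $I$. Define
$$\alpha(s,j)=\begin{cases}M&\text{if }s=\ell,\\ M(3pT)^j&\text{if }s+j=\ell,\\ 3^jM(T^{\ell-s}p^j+L^j)&\text{otherwise.}\end{cases}$$
The last expression bounds $\alpha(s,j)$ in all three cases. We claim that with probability $1-o(1)$ we have $A(S,j)\le\alpha(s,j)$ for all $S$ and $j$. For $s=\ell$ this is the disjointness assumption.

Let $s<\ell$. If step $t$ exposes $Y\notin S$, let $a_t$ count the constraints involving $S$ and $Y$ that have exactly $j-1$ previously exposed variables outside $S$, with all the corresponding points in $I$. For other steps let $a_t=0$. The contribution $Z_t$ of step $t$ to $A(S,j)$ lies in $[0,a_t]$ and has conditional mean at most $pa_t$. Moreover,
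$$a_t\le A(S\cup\{Y\},j-1),\qquad\sum_ta_t\le A(S,j-1).\tag{4}$$

Put $a=\alpha(s+1,j-1)$. Put $B=Ta$ if $s+j=\ell$, and $B=\alpha(s,j-1)$ otherwise. Since $L\le pT$, in both cases $2pB+La\le\alpha(s,j)$.

Let $Z$ be the sum of the $Z_t$, stopped just before the first step at which $a_t>a$ or $a_1+\dots+a_t>B$. From $e^z\le1+2z$ on $[0,1]$ we get $\mathbb E\,e^{Z/a}\le e^{2pB/a}$. Hence $\Pr[Z>2pB+La]\le e^{-L}$. At most $k2^k|F|$ pairs $(S,j)$ matter, so with probability $1-o(1)$ none of these events occurs. In that case (4) and induction on $j$ show that no sum is ever stopped, and the claim follows. Its case $s=1$, $j=k-1$ gives (2).

For (3) we use the deletion method (see [8]). The *rest* of a constraint involving $X$ is the set of its other $k-1$ points. Put $\mu=\deg(X)p^{k-1}$. The expected number of ordered $L$-tuples of such constraints whose rests are pairwise disjoint and lie in $I$ is at most $\mu^L$.

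Except with probability $3^{-L}$, there is therefore a set $R$ of at most $kL$ points such that at most $3\mu$ constraints have their rest in $I\setminus R$. Indeed, otherwise a greedy choice would give more than $(3\mu)^L$ tuples. Every other constraint counted by $\mathrm{blk}(X)$ is counted by $A(\{X,Y\},k-2)$ for a variable $Y\neq X$ with a point in $R$. A union bound over $X$ gives (3). ∎

**Lemma 2.3.** *Let $F$ be $(\ell,M)$-disjoint with $|F|\le d^{3k}$, and let $H$ be a set of variables. Let $1\le q\le d/2$ be an integer and $p=2q/d$. Let $T\ge|H|+16k^2|F|p^k$ be an integer with $pT\ge L$. Suppose that for each $X\notin H$ the right-hand side of (2) or of (3) is at most $d/2$.*

*Give each variable of $H$ an independent, uniformly random list of $q$ of its points. Then with probability at least $1/2$, every assignment to $H$ that uses listed points and satisfies $F[H]$ extends to a satisfying assignment of $F$.*

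*Proof.* First expose the variables of $H$, adding their entire lists to $I$. If a constraint $f$ has $u$ unexposed variables and all its other points are in $I$, let $\varphi(f)=p^u$. Otherwise let $\varphi(f)=0$. The *load* of a variable is the sum of $\varphi$ over the constraints involving it.

While some unexposed variable $X$ has load above $1/(4k)$, do the following. Call a point of $X$ *blocked* if adding it to $I$ would complete a constraint. Fail if more than $d/2$ points are blocked, or if $T$ steps have already been made. Otherwise add a uniformly random unblocked point of $X$ to $I$.

This is a $(T,p)$-exposure, so by Lemma 2.2 the first kind of failure has probability $o(1)$. Each $\varphi(f)$ is a supermartingale starting at $p^k$, and it contributes to the load of the variable being exposed at most $k$ times. These loads therefore have expected sum at most $k|F|p^k$. So the expected number of steps outside $H$ is at most $4k^2|F|p^k$, and the second kind of failure has probability at most $1/4$.

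If there is no failure, add a uniformly random point of each unexposed variable. A constraint $f$ with an unexposed variable is completed with probability at most $\varphi(f)$, so Lemma 2.1 shows that all these events can be avoided. The only constraints inside $I$ then belong to $F[H]$, which proves the lemma. ∎

**Proof of Theorem 1.1(c).** Take $H=\emptyset$, $q=1$ and $T=\lfloor\beta d^{k/(\ell-1)}\rfloor$. If the constant $\beta>0$ is small, the right-hand side of (2) is at most $d/2$. Also $pT\ge L$, since $k>\ell-1$. By Lemma 2.3, $F$ is satisfiable whenever $|F|\le T(d/2)^k/(16k^2)$. This quantity is $\Omega(d^{k\ell/(\ell-1)})$. ∎

## 3 Gaining the Logarithm

In this section $(k,\ell)$ is not exceptional. Let $r\ge2$ be the least integer with $r(k-\ell+1)>k$. Being non-exceptional is equivalent to
$$2(r-1)\le k-1,\tag{5}$$
and $r=2$ is equivalent to $2\ell\le k+1$.

Let $1\le\lambda\le\ln d$ and $n=(\lambda d^k)^{1/(\ell-1)}$. Let $F$ be $(\ell,M)$-disjoint with $|F|\le n^\ell=\lambda d^kn$. For a sufficiently small constant $\delta=\delta(k)>0$, put
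$$q=\lfloor d^\delta\rfloor,\qquad T=\lfloor d^{\frac k{\ell-1}+2k\delta}\rfloor,\qquad H=\{X:\deg(X)\ge(d/q)^k\},\qquad G=F[H].$$
We have $N:=|H|\le k\lambda nq^k$, so $T$ is large enough for Lemma 2.3. For $X\notin H$, the right-hand side of (3) is $O(d/q)+d^{1-1/k+O(\delta)}\le d/2$. By Lemma 2.3, it suffices to show that with probability $1-o(1)$ the random lists contain a satisfying assignment of $G$.

Let $\Delta_j$ be the largest number of constraints of $G$ on $j$ given variables. Then $\Delta_j\le M\max(1,T^{\ell-j})$. Since
$$\frac{k(\ell-j)}{\ell-1}=k-j+1-\frac{(j-1)(k-\ell+1)}{\ell-1}=k-j-\frac{j(k-\ell+1)-k}{\ell-1},$$
we obtain
$$\Delta_j\le d^{O(\delta)}\cdot\begin{cases}d^k&\text{for }j=1,\\ d^{k-j+1-1/k}&\text{for }2\le j\le k,\\ d^{k-j-1/k}&\text{for }r\le j\le k-1.\end{cases}\tag{6}$$

### 3.1 Cleaning the Lists

Removing short cycles by random sampling is an idea familiar from Duke, Lefmann and Rödl [6]. When $r>2$, many short cycles may survive our sampling, but the following weaker properties will do. Call a set of points *listed* if all its points are in the lists. A set of $j$ points is listed with probability at most $(q/d)^j$.

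**Lemma 3.1.** *There is a rule for deleting points from the lists under which, with probability $1-o(1)$, each list loses only $O(1)$ points. The set $G'$ of constraints of $G$ inside the remaining lists always has the following properties.*

- **(P1)** *If $f\in G'$, every connected family of at most $2k$ constraints of $G'\setminus\{f\}$ covers fewer than $r$ points of $f$.*
- **(P2)** *For variables $X\ne Y$, at most one pair consisting of a point of $X$ and a point of $Y$ is joined by a path of at most two constraints of $G'$.*

*Proof.* Let $\eta=1/(40k^2)$ and $h=200k^3$. A nonempty set $J$ of points is *crowded* if it lies in more than $d^{k-|J|+\eta}$ constraints of $G$. Let $G_0$ consist of the constraints of $G$ with no crowded subset.

A *chain* is a sequence of constraints of $G_0$, with repetitions allowed, in which each one after the first shares a variable with an earlier one. At a given step, the points and variables of earlier constraints are *old*, and all others are *new*. The step is *rare* if its constraint

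- (R1) has between $r$ and $k-1$ old points, or
- (R2) has at least two old variables, and a new point on one of them.

We delete a listed point $x$ of a variable $X$ in each of the following cases.

1. It lies in a listed crowded set.
2. It lies in the first constraint of a listed chain of length at most $2k+1$ that has a rare step, and in which every later constraint has an old point.
3. Listed paths of at most two constraints of $G_0$ join $x$ and another point $x'$ of $X$ to points of a common variable $Y\ne X$.

By case 1, $G'\subseteq G_0$.

For (P1), order the family so that each member after the first shares a point with an earlier one. By case 2, no initial segment covers between $r$ and $k-1$ points of $f$. The same holds for each single member, which thus covers at most $r-1$ points of $f$. By (5), the number of covered points cannot jump from below $r$ to $k$. So it stays below $r$.

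For (P2), suppose two different pairs $(x,y)$ and $(x',y')$ are joined. If $x\ne x'$, case 3 applies. If $x=x'$, write the two paths one after the other. The step at which the later of $y,y'$ first appears satisfies (R2), so case 2 applies.

It remains to count the deletions.

*Case 1.* If $h$ points of $X$ are deleted in this case, there are listed crowded sets $J_1,\dots,J_h$ containing different points of $X$. Given the earlier sets, there are $O(1)$ choices for the size $j$ of $J_i$ and for its intersection $U$ with their union. Double counting leaves at most $2^k\Delta_{|U|+1}/d^{k-j+\eta}$ choices for $J_i$. Its new points contribute a factor $(q/d)^{j-|U|}$ to the probability of being listed. By (6), these factors multiply to at most $d^{-\eta+O(\delta)}\le d^{-\eta/2}$. The probability that this happens for some $X$ is at most $Nd^{-\eta h/2}=o(1)$.

*Cases 2 and 3.* We first count listed chains of bounded length in the same way. The first constraint contributes $|G|(q/d)^k\le d^{k+1}$ to their expected number. At a later step there are $O(1)$ choices for the set $U$ of old points and the set $V$ of old variables of the next constraint. Its new points contribute $(q/d)^{k-|U|}$.

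The constraint can be chosen in at most $\Delta_1$ ways if $U=\emptyset$. Otherwise there are at most $d^{k-|U|+\eta}$ ways, as $U$ is not crowded. So any step contributes at most $d^{2\eta}$. Under (R1) there are at most $\Delta_{|U|}$ ways. Under (R2) there are at most $\Delta_{|V|}$ ways, with $|V|\ge\max(2,|U|+1)$. By (6), a rare step contributes at most $d^{-1/(2k)}$.

The expected number of listed chains with at most $1+(2k+1)h$ constraints and at least $h$ rare steps is thus
$$O\big(d^{\,k+1+2\eta(2k+1)h-h/(2k)}\big)=o(1).$$
Assume there is none.

Consider a listed chain involving $X$, and a point $x$ of $X$ that it does not cover and that is deleted in case 2 or 3. We claim that the chain can be extended by at most $2k+1$ listed constraints so as to gain a rare step.

We use the following observation. Suppose a listed path in $G_0$ ends in a constraint containing $x$, and its first constraint has an old point or an old variable other than $X$. Append the path up to its first constraint containing $x$. That step satisfies (R2).

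In case 2, if the witnessing chain contains an old point, apply the observation to a path inside it. Otherwise append the whole witness. Its rare step stays rare, since that step has the same old points as before.

In case 3, first append the path from $x'$. If it covers $x$, it does so in its second constraint, and this step satisfies (R2). Otherwise $Y$ is now old, and we apply the observation to the reverse of the path from $x$. This proves the claim.

A chain of length $t$ covers at most $t$ points of $X$. If cases 2 and 3 deleted more than $1+(2k+1)h$ points of $X$, we could start from one constraint and apply the claim $h$ times, a contradiction. ∎

### 3.2 Keys and Times

Order $H$ as $X_1,\dots,X_N$ by non-increasing degree. Every constraint of $G$ now has a last point, at which it *ends*.

Let $f\in G'$ end at $x$. Some point $y\ne x$ of $f$ is not joined to $x$ by any path of at most two constraints of $G'\setminus\{f\}$. Otherwise these paths would form a connected family of at most $2(k-1)$ constraints covering $f$, contrary to (P1). Fix such a $y$ and call it the *key* of $f$. If $r=2$, every $y\ne x$ qualifies, and we take the second last point.

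**Lemma 3.2.** *Let $f,g,g'\in G'$, where $g$ and $g'$ end at points of $f$.*

*(i) If the key of $g$ lies in $f$, then $g=f$.*

*(ii) If $g$ and $g'$ end at different points, they have different keys.*

*Proof.* In (i), the path consisting of $f$ joins the last point of $g$ to its key. In (ii) we may assume $g\ne f$. If the keys were equal, the path $f,g'$ would avoid $g$ and join its last point to its key. ∎

We also give each $f\in G$ a time. Suppose its last two variables are $X_{i-u}$ and $X_i$, and call $u$ its *gap*. Let $\nu(t)$ be the largest power of two dividing $t$. Choose $\tau(f)\in\{i-u,\dots,i-1\}$ with $\nu(\tau(f))>u/2$, and put
$$\varepsilon_t=\frac{n\,\nu(t)^2}{18(n+t)^3}.$$

**Lemma 3.3.** *We have $\sum_t\varepsilon_t\le1$. For every $i$, summing over the constraints $f\in G$ with last variable $X_i$,*
$$\sum_f\big(1+\ln(1/\varepsilon_{\tau(f)})\big)=O(\lambda d^k).$$

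*Proof.* For $R\ge1$ we have $\sum_{t\le R}\nu(t)^2\le2R^2$. So the range $t\le n$ contributes at most $2/18$ to $\sum_t\varepsilon_t$. For $j\ge0$, the range $2^jn<t\le2^{j+1}n$ contributes at most $8\cdot2^{-j}/18$. These bounds sum to $1$.

Put $\rho=1+i/n$. The number of constraints with last variable $X_i$ is at most $\min(Mi^{\ell-1},k|F|/i)=O(\lambda d^k/\rho)$. A constraint with gap $u$ has $1/\varepsilon_{\tau(f)}\le72\rho^3(n/u)^2$. Thus those with $u\ge n\rho^{-\ell}$ contribute $O(1+\ln\rho)$ each, and $O(\lambda d^k)$ in total.

At most $Mi^{\ell-2}$ of the constraints have any given gap. For $j\ge0$, at most $M2^{-j}\rho^{-2}\lambda d^k$ therefore satisfy $2^{-j-1}\le u\rho^\ell/n<2^{-j}$. Each of these contributes $O(1+j+\ln\rho)$. Summing over $j$ finishes the proof. ∎

### 3.3 The Algorithm

We choose points according to weights. When a constraint threatens its last point, that point bets its whole weight, at fair odds, that the key will be absent. Such weights go back to Johansson (see [14]). The sequential form is due to Martinsson and Steiner [13] and was extended to hypergraphs in [1, 5].

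Version A below adapts that method and needs $r=2$. It bets on the second last point of a constraint. For $r>2$ this could make the weights within a constraint strongly correlated, which is why the bet must be on the key. But the key may have been chosen long before the threat appears. Version B therefore gives every variable a few spare points and occasionally takes one away. This provides fresh randomness at the key.

Let $D=1$ in version A and $D=1+\log^*d$ in version B. Put $K=\sqrt q$. Initially $I=\emptyset$, and every point $x$ of the cleaned lists is *unretired* and has weight $w(x)=1$. Round $t=1,\dots,N$ consists of the following *experiments*.

1. **The choice for $X_t$.** If the unretired points of $X_t$ have total weight below $q/4$, abort. Otherwise draw $D$ of them successively, without replacement and with probabilities proportional to their weights. Add them to $I$.
2. **The trials (version B only).** There is one trial on each of $X_1,\dots,X_t$ in turn. If the variable has lost $j\le D-2$ points so far, then with probability $e^{-c_j}\varepsilon_t$ remove a uniformly random one of its $D-j$ points from $I$. If it has only one point left, do nothing.

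Each $f\in G'$ is *due* at one experiment on the variable of its key. In version A this is the choice. In version B it is the trial in round $\tau(f)$.

We say that $f$ *threatens* its last point $x$ if, just before that experiment,

- $x$ is unretired and has positive weight, and
- all other points of $f$, except the key in version A, are in $I$.

By (P2), all constraints threatening $x$ at the same experiment have the same key $y$. Pick one of them, $f$, and call it *charged*. Let $\sigma(f)$ be the conditional probability that $y\notin I$ after the experiment. If $w(x)>K\sigma(f)$, retire $x$ and never change its weight again. Otherwise, after the experiment, set
$$w(x)\leftarrow\begin{cases}w(x)/\sigma(f)&\text{if }y\notin I,\\0&\text{if }y\in I.\end{cases}$$

Every weight is a martingale with values in $[0,K]$. It is constant from the choice for its variable onward. Since $DK\le q/8$, a point $x$ is drawn with conditional probability at most $\pi w(x)$, where $\pi:=8D/q$.

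Suppose the algorithm does not abort. Then the final $I$ contains a point of every variable of $H$. It contains no constraint $f$ of $G$. Such an $f$ would belong to $G'$ and would have threatened its last point. That point would have been retired or given weight zero, and so would never have been drawn. Thus the lists contain a satisfying assignment of $G$.

To bound the probability of aborting, define the *cost* $\kappa(f)=\min\{\ln K,\ln(1/\sigma(f))\}$ if $f$ is charged, and $\kappa(f)=0$ otherwise. If $x$ is retired, the product of $1/\sigma(f)$ over its charged constraints exceeds $K$. Hence
$$\sum_{f\text{ ends at }x}\kappa(f)\ge\ln K\qquad\text{for every retired }x.\tag{7}$$

**Lemma 3.4.** *Fix the cleaned lists, and let $f_1,\dots,f_L\in G'$ end at distinct points $x_1,\dots,x_L$ of one variable $X$. With weights and costs taken when the algorithm ends or aborts,*
$$\mathbb E\prod_{i=1}^Lw(x_i)\kappa(f_i)\le\prod_{i=1}^L\gamma(f_i),\qquad\text{where }\gamma(f):=\pi^{k-1}\big(2+\ln(D/\varepsilon_{\tau(f)})\big).$$

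*Proof.* By (P2), the $f_i$ share no variable other than $X$. Let $y_i$ be the key of $f_i$. We attach to $f_i$ the following nonnegative processes, called *factors*.

The first factor is $w(x_i)$.

Next, there is a factor $Z_z$ for each $z\in f_i\setminus\{x_i\}$, except for $z=y_i$ in version A. It equals $\pi w(z)$ before the choice for the variable of $z$. Afterwards it is the indicator that $z$ was drawn. This is a supermartingale.

The last factor $V_i$ is a supermartingale that is at least $\kappa(f_i)$ at the end.

- In version A, let $V_i=2\pi w(y_i)$. If $f_i$ is charged, then $1-\sigma(f_i)\le\pi w(y_i)\le1/2$, so $\kappa(f_i)\le V_i$.
- In version B, let
$$V_i=c_j+\sum_t\varepsilon_t+\ln(D/\varepsilon_{\tau(f_i)}).$$
Here $j$ is the number of points that the variable of $y_i$ has lost, and $t$ runs over the rounds whose trial on this variable is still to come. We freeze $V_i$ just before $f_i$ is due. A trial in round $t$ removes $\varepsilon_t$ from the sum. It raises the first term by at most $e^{-c_j}\varepsilon_tc_{j+1}=\varepsilon_t$ in expectation, so $V_i$ is a supermartingale. If $f_i$ is charged when $j\le D-2$, then $\sigma(f_i)\ge e^{-c_j}\varepsilon_{\tau(f_i)}/D$. If instead $j=D-1$, then $c_j\ge d\ge\ln K$. In both cases $\kappa(f_i)\le V_i$.

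The product of all factors starts at no more than $\prod_i\gamma(f_i)$. At the end it is at least $\prod_iw(x_i)\kappa(f_i)$, since every $Z_z$ of a charged constraint equals $1$. It suffices to show that each experiment can change at most one factor, for then the product is a supermartingale.

Consider an experiment on a variable $Y$. If $Y=X$, no factor changes. Otherwise a factor of $f_i$ can change in two ways.

- *Directly:* $f_i$ has a point $y$ of $Y$, and the factor is $Z_y$ in a choice or $V_i$ in a trial.
- *Through a weight:* a constraint $g$ that ends at a point of $f_i$ is due, and its key $y$ is a point of $Y$.

Either way, a path of at most two constraints joins $x_i$ to $y$. By (P2), $i$ and $y$ are determined by $Y$. At most one factor can change directly. By Lemma 3.2(ii), at most one weight of a point of $f_i$ can change, and each weight occurs in just one factor.

If both kinds of change were possible, then $y\in f_i$, and so $g=f_i$ by Lemma 3.2(i). But there is no direct change when $f_i$ is due. In version A there is no factor $Z_{y_i}$, and in version B the experiment is a trial and $V_i$ is frozen. ∎

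**Proof of Theorem 1.1(a) and (b).** Run version A for (a) and version B for (b). Take $\lambda=\beta\ln d/D^k$ for a small constant $\beta>0$. If the algorithm aborts at $X$, then either all points of $X$ together have weight below $q/2$, or its retired points have weight above $q/4$.

For the first event, Lemma 3.1 lets us assume that the cleaned list of $X$ has at least $0.9q$ points. By (P2), each experiment changes at most one of their weights. So $\prod_x\big(1-w(x)/(4K)\big)$, taken over this list, is a martingale. It starts at no more than $e^{-0.225q/K}$. If $\sum_xw(x)<q/2$, it is at least $e^{-0.15q/K}$, because $1-z\ge e^{-1.2z}$ on $[0,1/4]$. This happens with probability at most $e^{-0.075\sqrt q}$.

For the second event, let $W$ be the sum of $\prod_iw(x_i)$ over all ordered $L$-tuples of distinct retired points of $X$. The event implies $W\ge(q/4-LK)^L\ge(q/8)^L$.

We bound $\mathbb EW$ by (7) and Lemma 3.4, and then average over the lists. Constraints of $G'$ that end at distinct points of $X$ are disjoint. Any $L$ disjoint constraints of $G$ are listed with probability at most $(q/d)^{kL}$. Summing over the $f\in G$ with last variable $X$ and using Lemma 3.3, we get
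$$\mathbb EW\le\left(\frac{(q/d)^k}{\ln K}\sum_f\gamma(f)\right)^L\le\left(O\Big(\frac{D^k\lambda q}{\delta\ln d}\Big)\right)^L\le(q/16)^L$$
if $\beta$ is small enough. So the second event has probability at most $2^{-L}$.

As $N\le d^{k+1}$, the algorithm succeeds with probability $1-o(1)$. By Lemma 2.3, every $(\ell,M)$-disjoint $F$ with at most $(\lambda d^k)^{\ell/(\ell-1)}$ constraints is satisfiable. The upper bound in (a) is (1). ∎

## 4 The Upper Bound for Exceptional Pairs

We return to the pigeonhole example from the introduction and replace the plane by a norm graph. If $\ell=k-1$, we apply the pigeonhole principle twice.

**Lemma 4.1 (Kollár, Rónyai and Szabó [9]).** *Let $u_{ij}$ and $a_i$, for $1\le i,j\le s$, be elements of a field, with $u_{ij}\ne u_{i'j}$ whenever $i\ne i'$. The system*
$$\prod_{j=1}^s(z_j+u_{ij})=a_i\qquad(1\le i\le s)$$
*has at most $s!$ solutions $(z_1,\dots,z_s)$.*

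Let $\mathrm{Nm}(z)=z\,z^Q\cdots z^{Q^{s-1}}$ be the norm from $\mathbb F_{Q^s}$ to $\mathbb F_Q$. Take $u_{ij}=u_i^{Q^{j-1}}$ in the lemma. It follows that for distinct $u_1,\dots,u_s$, the equations $\mathrm{Nm}(z+u_i)=a_i$ have at most $s!$ common solutions $z$.

**Proof of Theorem 1.2.** The lower bound is Theorem 1.1(c). For the upper bound, let $s=k$ if $\ell=k$, and $s=k/2$ if $\ell=k-1$. In both cases $s\ge2$ and $s/(s-1)=k/(\ell-1)$. Choose a prime $Q=O(d^{1/(s-1)})$ with $Q^{s-1}\ge d$, and a set $A$ of $3s$ nonzero elements of $\mathbb F_Q$.

The variables are the pairs $(u,a)\in\mathbb F_{Q^s}\times A$. Their number is $n=3sQ^s=O(d^{k/(\ell-1)})$. The equation $\mathrm{Nm}(z+u)=a$ has $(Q^s-1)/(Q-1)\ge d$ solutions $z$, and we use $d$ of them as the values of $(u,a)$.

A *collision* is a set of $s$ points, on distinct variables, with the same value $z$. Any $s$ variables carry at most $s!$ collisions. This follows from Lemma 4.1 if their first coordinates are distinct, and otherwise they carry none.

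Only $Q^s$ values exist. Group the variables of an assignment by value. This shows that every assignment contains at least
$$\frac{n-(s-1)Q^s}{s}>Q^s$$
collisions on pairwise disjoint sets of variables.

If $\ell=k$, let the constraints be the collisions. This CSP is unsatisfiable and $(k,k!)$-disjoint.

If $\ell=k-1=2s-1$, number the variables from $1$ to $n$. The *label* of a collision is the sum of the numbers of its variables modulo $Q^s$. Let the constraints be the unions of two collisions with disjoint sets of variables and equal labels. There are only $Q^s$ labels, so every assignment contains a constraint.

Now fix $k-1$ variables, and consider a constraint involving them. There are at most $2^k$ choices for the $s$ of them that carry a whole collision. The number of the missing variable is then determined modulo $Q^s$, which leaves $3s$ choices. There are at most $(s!)^2$ choices for the two collisions. Hence the CSP is $(\ell,M)$-disjoint with $M=2^k\cdot3s\cdot(s!)^2$.

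In both cases the number of constraints is $O(n^\ell)=O(d^{k\ell/(\ell-1)})$. ∎

## 5 Conclusions and Open Problems

For fixed $k$ and $\ell$, the power of $d$ in $m_\ell(k,d)$ is now known. So is the power of $\ln d$, unless $(k,\ell)$ is exceptional and $k\ge3$. In those cases Theorem 1.2 needs $M>1$, and a gap of $(\ln d)^{\ell/(\ell-1)}$ remains for $M=1$. Any better lower bound must use the difference between one constraint per $\ell$ variables and a constant number. What is the order of $m_3(3,d)$?

The factor $\log^*d$ in Theorem 1.1(b) comes from the spare points, which ensure that a variable almost never runs out. Can it be removed?

Finally, our constants depend on $k$, so the results say nothing new for $d=2$. How large must $d$ be, in terms of $k$, before the logarithm appears?

## References

1. A. Basu, A. Dhawan, L. Li, B. Liu, E. Luo, A. Methuku, M.-Q. Vo: On random independent sets and colorings of triangle-free hypergraphs. arXiv:2612.22631.
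2. P. Bradshaw, T. Masařík: Single-conflict colorings of degenerate graphs. arXiv:2112.06333.
3. C. J. Casselgren, K. Eriksson: Single conflict coloring and palette sparsification of uniform hypergraphs. arXiv:2601.06990.
4. K. Chandrasekaran, N. Goyal, B. Haeupler: Satisfiability thresholds for $k$-CNF formula with bounded variable intersections. arXiv:1006.3030.
5. A. Dhawan: Fractional coloring via entropy. arXiv:2603.17730.
6. R. A. Duke, H. Lefmann, V. Rödl: On uncrowded hypergraphs. Random Structures & Algorithms 6 (1995).
7. Z. Dvořák, L. Esperet, R. J. Kang, K. Ozeki: Single-conflict colouring. arXiv:1803.10962.
8. S. Janson, A. Ruciński: The deletion method for upper tail estimates. Combinatorica 24 (2004).
9. J. Kollár, L. Rónyai, T. Szabó: Norm-graphs and bipartite Turán numbers. Combinatorica 16 (1996).
10. A. Kostochka, D. Mubayi, V. Rödl, P. Tetali: On the chromatic number of set systems. Random Structures & Algorithms 19 (2001).
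11. J. Kratochvíl, Zs. Tuza, M. Voigt: Brooks-type theorems for choosability with separation. Journal of Graph Theory 27 (1998).
12. N. Lebedev: Independent sets in hypergraphs with forbidden intersections and degree bounds. arXiv:2612.37665.
13. A. Martinsson, R. Steiner: Random independent sets in triangle-free graphs. Forum of Mathematics, Sigma (2025).
14. M. Molloy, B. Reed: Graph Colouring and the Probabilistic Method. Springer (2002).
15. D. Scheder: Satisfiability of almost disjoint CNF formulas. arXiv:0807.1282.
16. D. Scheder: Unsatisfiable linear CNF formulas are large and complex. STACS 2010; arXiv:0905.1587.
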